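\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Zh}{\widehat{\mathcal{Z}}}
\newcommand{\Th}{\widehat{\mathcal{T}}}
\newcommand{\Fh}{\widehat{\mathcal{F}}}
\newcommand{\Ztail}{[{}_k^\infty\mathcal{Z}^{(a)}]}
\newcommand{\ah}{\widehat{\alpha}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Formal Guarantees for Inverse\\
Reinforcement Learning in a Continuous State Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

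\begin{document}
\maketitle

\begin{abstract}
Inverse Reinforcement Learning (IRL) asks for a reward function under which a given policy is optimal. Dexter, Bello and Honorio showed that a finite linear program, built from sampled transitions, solves this problem over a continuous state space. In this work, we give a short, self-contained proof of their main theorem. The proof tracks expected basis functions instead of multi-step densities, and it replaces the term-by-term analysis of a matrix power series by the difference of two linear equations. It also doubles the admissible bound on the discounted transition norm and removes one of the two requirements on the sample size.
\end{abstract}

\section{Introduction}

In reinforcement learning, a reward function is given and a good policy for a Markov Decision Process (MDP) is sought. Inverse Reinforcement Learning (IRL) starts from the policy and seeks a reward that explains it. This is useful when a task, such as steering a vehicle, is easier to demonstrate than to score. Such tasks often have continuous states, and their dynamics are often known only through samples.

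A formal guarantee in this setting must establish uncountably many optimality inequalities from finitely many observations. Dexter, Bello and Honorio \cite[Theorem 6]{dbh} obtained one by expanding the dynamics over an orthonormal basis. Their proof rests on five auxiliary results. It computes multi-step densities by induction on products of double series, bounds the error of every power of an estimated matrix by solving a recurrence, and adds these errors in an arithmetico-geometric series. An extra sample size requirement keeps the estimated series convergent. We show that all of these steps can be avoided.

We first review the closest work. Ng and Russell \cite{ng} described the solutions of finite state IRL by linear inequalities. Komanduru and Honorio \cite{kh} introduced the separability condition and the $\ell_1$ program used here, also for finite state spaces; they too propagate errors one matrix power at a time. Metelli et al.\ \cite{m21,m23} studied the estimation of the whole set of feasible rewards, and Lazzati et al.\ \cite{lazzati} considered large state spaces with linear structure. Kamoutsi et al.\ \cite{kamoutsi} treated continuous states and actions with a different program, whose output makes the expert approximately optimal. These works concern other algorithms or other notions of success. The only earlier proof of \cite[Theorem 6]{dbh} that we know of is the original one.

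\paragraph{Contributions.}
We prove the main theorem of \cite{dbh} for the same algorithm and with the same constants (Corollary \ref{cor:original}), as a special case of Theorem \ref{thm:main}. The complete argument is in Appendix \ref{app:proofs}, and the only outside estimate it uses is Hoeffding's inequality. It is based on three observations.
\begin{enumerate}
\item The coefficient matrix of a transition maps the current vector of basis functions to the expectation of the next one. This identity gives both the optimality criterion and the unbiasedness of the estimator.
\item The constraint matrix solves a linear equation. Subtracting the true equation from the estimated one bounds its error in one step.
\item The separability margin is at most the norm of the constraint matrix. Hence the accuracy needed to preserve the margin already makes the estimated series converge.
\end{enumerate}
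The tools are standard, and our contribution is their use to shorten this proof. The first observation is the viewpoint of linear models and successor features \cite{parr,barreto,lehnert}. The second is the usual way to prove the simulation lemma of Kearns and Singh \cite{ks}. We keep two steps from the earlier proofs and derive them again in full: the entrywise concentration argument of \cite[Theorem 3]{dbh}, and the comparison with a rescaled separating reward from \cite[Theorem 5.1]{kh} and \cite[Lemma 5]{dbh}.

\section{Preliminaries}\label{sec:prelim}

This section recalls the model of \cite{dbh} and expresses policy optimality through expected basis functions.

\begin{definition}
An MDP consists of the state space $S=[-1,1]$, a finite action set $A$ with $|A|\ge2$, transition densities $P_a(s'|s)$ for $a\in A$, a discount factor $\gamma\in(0,1)$, and a reward function $R:S\to\mathbb{R}$.
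\end{definition}

\textbf{Bellman Optimality Criteria.}
The given policy is $\pi\equiv a_1$. Let $Q^\pi(s,a)=\E\sum_{r\ge0}\gamma^rR(s_r)$, where $s_0=s$, the first action is $a$, and every later action is $a_1$. A reward function is \emph{correct} if it makes $\pi$ strictly optimal, that is, $Q^\pi(s,a_1)>Q^\pi(s,a)$ for all $s\in S$ and $a\ne a_1$.

\medskip
\textbf{Estimation Problem.}
The learner must find a correct reward without knowing the densities. It may draw $s'\sim P_a(\cdot|s)$ at any state and action it chooses.

\medskip
\textbf{Infinite Matrix Representation.}
Let $\phi(s)=(\phi_1(s),\phi_2(s),\dots)^\top$ be a vector of continuously differentiable functions that are orthonormal on $S$, and suppose that
\begin{equation}\label{eq:series}
P_a(s'|s)=\sum_{i,j=1}^\infty\phi_i(s')\Z^{(a)}_{ij}\phi_j(s).
\end{equation}
We write $\|x\|=\sup_i|x_i|$ for vectors and $\|M\|=\sup_i\sum_j|M_{ij}|$ for matrices. This matrix norm is complete and submultiplicative, and $|\alpha^\top Mx|\le\|\alpha\|_1\|M\|\|x\|$. The matrix $\Ztail$ is $\Z^{(a)}$ with its leading $k\times k$ block set to zero. With $\T=\Z^{(a_1)}$, define
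\begin{equation}\label{eq:F}
\F^{(a)}=\sum_{r=0}^\infty\gamma^r\T^r(\T-\Z^{(a)}).
\end{equation}

We adopt two conventions that \cite{dbh} uses without listing them in its theorem. First, $\|\phi(s)\|\le1$ for all $s$ (Appendices A.4 and A.6 there). Our Appendix \ref{app:bounded} shows that the theorem is false if this is omitted. Second, series are integrated and differentiated term by term (Appendices A.1, A.4 and A.6 there). Precisely, $\F^{(a)}\phi'(s)$ is the coordinatewise derivative of $\F^{(a)}\phi(s)$, and Equation \ref{eq:series} may be integrated termwise against each $\phi_i(s')$. By orthonormality, this integration gives
\begin{equation}\label{eq:moment}
\E[\phi(s')\mid s,a]=\Z^{(a)}\phi(s).
\end{equation}
We make no further use of the expansion of the densities.

\begin{lemma}\label{lem:gap}
If $\|\Z^{(a)}\|<1/\gamma$ for all $a\in A$, and $R=\alpha^\top\phi$ with $\|\alpha\|_1<\infty$, then
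\[
Q^\pi(s,a_1)-Q^\pi(s,a)=\gamma\,\alpha^\top\F^{(a)}\phi(s),\qquad\forall s\in S,\ a\in A.
\]
\end{lemma}

(All proofs are in Appendix \ref{app:proofs}.)

\section{Estimating the transition matrices}

Algorithm \ref{alg:estimate} is the estimator of \cite{dbh}. A hat marks an estimated quantity, and $\Th=\Zh^{(a_1)}$.

\begin{algorithm}[!ht]
\caption{\texttt{EstimateZ} \cite{dbh}}\label{alg:estimate}
\begin{algorithmic}
\STATE \textbf{Input:} action $a$, sample size $n$, truncation level $k$.
\STATE 1. Draw $n$ independent pairs $(s_r,s_r')$ with $s_r$ uniform on $S$ and $s_r'\sim P_a(\cdot|s_r)$.
\STATE 2. Set $\Zh^{(a)}_{ij}=\frac2n\sum_{r=1}^n\phi_i(s_r')\phi_j(s_r)$ for $i,j\le k$, and set all other entries to zero.
\STATE \textbf{Output:} $\Zh^{(a)}$.
\end{algorithmic}
\end{algorithm}

The next lemma is the only concentration step in the proof.

\begin{lemma}\label{lem:estimate}
Let $\eps>0$ and $\delta\in(0,1)$. If $\|\Ztail\|\le\eps$ for all $a\in A$ and $n\ge\frac{8k^2}{\eps^2}\log\frac{2k^2|A|}{\delta}$, then with probability at least $1-\delta$,
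\[
\|\Zh^{(a)}-\Z^{(a)}\|\le2\eps,\qquad\forall a\in A.
\]
\end{lemma}

\section{The IRL algorithm}

We now state the algorithm of \cite{dbh} and its guarantee. The algorithm imposes the estimated optimality inequalities on a finite grid and picks the reward vector of least $\ell_1$-norm.

\begin{algorithm}[!ht]
\caption{\texttt{ContinuousIRL} \cite{dbh}}\label{alg:irl}
\begin{algorithmic}
\STATE \textbf{Input:} discount factor $\gamma$, covering radius $c>0$, sample size $n$, truncation level $k$.
\STATE 1. Run Algorithm \ref{alg:estimate} on $(a,n,k)$ for every $a\in A$.
\STATE 2. Form $\Fh^{(a)}=\sum_{r\ge0}\gamma^r\Th^r(\Th-\Zh^{(a)})$ for every $a\ne a_1$.
\STATE 3. Choose $\bar S\subset S$ of size $\lceil2/c\rceil$ such that each state is within distance $c$ of $\bar S$.
\STATE 4. Let $\ah$ minimize $\|\alpha\|_1$ subject to $\alpha^\top\Fh^{(a)}\phi(\bar s)\ge1$ for all $\bar s\in\bar S$ and $a\ne a_1$.
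\STATE \textbf{Output:} $\widehat R=\sum_{i=1}^k\ah_i\phi_i$.
\end{algorithmic}
\end{algorithm}

Each $\Fh^{(a)}$ vanishes outside its leading $k\times k$ block. Coordinates of $\alpha$ beyond the $k$-th therefore affect only the objective and can be set to zero. Thus Step 4 has $k$ variables and $(|A|-1)\lceil2/c\rceil$ constraints, and it attains its minimum whenever it is feasible.\footnote{Linearizing the objective adds $k$ auxiliary variables and $2k$ constraints. The total is $\mathcal{O}(k|A|/c)$ constraints, where $c$ is understood to be at most the diameter of $S$.}

\begin{definition}[$\beta$-separability \cite{kh,dbh}]
For $\beta>0$, the IRL problem is $\beta$-separable if some $\bar\alpha$ with $\|\bar\alpha\|_1=1$ satisfies $\bar\alpha^\top\F^{(a)}\phi(s)\ge\beta$ for all $s\in S$ and $a\ne a_1$.
\end{definition}

The intuition for the guarantee is as follows. If $\F^{(a)}\phi$ is $\rho$-Lipschitz, then passing from the grid to all of $S$ costs $c\rho$ and leaves a margin $g=\beta-c\rho$. We spend one third of $g$ to carry $\bar\alpha$ to the estimated problem, and another third to carry $\ah$ back. The last third remains.

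\begin{theorem}\label{thm:main}
Suppose that the IRL problem is $\beta$-separable, that $g=\beta-c\rho>0$, and that $\lambda=1-\gamma\Delta>0$. Let $\eps=g\lambda^2/16$ and $\delta\in(0,1)$. Assume that for all $a\in A$ and $s\in S$,
\begin{gather*}
(i)\ \|\F^{(a)}\phi'(s)\|\le\rho,\qquad
(ii)\ \|\Z^{(a)}\|\le\Delta,\qquad
(iii)\ \|\Ztail\|\le\eps,\\
n\ge\frac{8k^2}{\eps^2}\log\frac{2k^2|A|}{\delta}.
\end{gather*}
Then, with probability at least $1-\delta$, the series in Algorithm \ref{alg:irl} converge, its program is feasible, and the reward it returns satisfies
\[
Q^\pi(s,a_1)-Q^\pi(s,a)\ge\frac{\gamma g}{3}\|\ah\|_1>0,\qquad\forall s\in S,\ a\ne a_1.
\]
\end{theorem}

The original theorem follows by comparing constants.

\begin{corollary}[{\cite[Theorem 6]{dbh}}]\label{cor:original}
Suppose that the IRL problem is $\beta$-separable with $\beta>c\rho$, and that for all $a\in A$ and $s\in S$,
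\begin{gather*}
(i)\ \|\F^{(a)}\phi'(s)\|<\rho,\quad
(ii)\ \|\Z^{(a)}\|\le\Delta<\frac1{2\gamma},\quad
(iii)\ \|\Ztail\|\le\frac{\beta-c\rho}{8}\Big(\frac12-\gamma\Delta\Big)^2,\\
n\ge\max\Big\{32,\ \frac{8^3}{(\beta-c\rho)^2(\frac12-\gamma\Delta)^4}\Big\}\,k^2\log\frac{2k^2|A|}{\delta}.
\end{gather*}
Then the output of Algorithm \ref{alg:irl} on $(\gamma,c,n,k)$ is a correct reward function with probability at least $1-\delta$. The linear program has $k$ variables and $\mathcal{O}(k|A|/c)$ constraints.
\end{corollary}

\begin{remark}
If $\phi_1\equiv1/\sqrt2$, as in the normalized trigonometric basis, then Equation \ref{eq:moment} gives $\Z^{(a)}_{11}=1$, so $\Delta\ge1$. Corollary \ref{cor:original} then applies only when $\gamma<1/2$. Theorem \ref{thm:main} allows every $\gamma<1/\Delta$.
\end{remark}

\section{Discussion}

We have derived the guarantee for Algorithm \ref{alg:irl} from one conditional expectation, one concentration bound and one linear equation. The table shows what takes the place of each calculation removed from the original proof.

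\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.54\linewidth}p{0.36\linewidth}}
\hline
Step in \cite{dbh} & Replacement\\
\hline
Induction for multi-step densities, then integration against the reward (Lemmas 9 and 2) & Iterating Equation \ref{eq:moment}\\
Double integral of a double series for the mean of the estimator (Theorem 3) & Equation \ref{eq:moment} again\\
Recurrence for the errors of matrix powers, and their summation (Lemma 4) & One subtraction, Equation \ref{eq:difference}\\
Second sample size requirement, to control the estimated norms (Theorem 6) & The inequality $\beta\le\|\F^{(a)}\|$\\
\hline
\end{tabular}
\end{center}

The last replacement also explains the wider range of parameters. The original proof allows the estimated norms to exceed $\Delta$ by $1/(2\gamma)$, which forces $\gamma\Delta<1/2$. Here the allowance shrinks with $1-\gamma\Delta$. The dependence of the sample size on $k$, $\beta-c\rho$ and $\delta$ is unchanged.

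\appendix

\section{Proofs of lemmas and theorems}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:gap}}

Start at $s$, take action $a$, and then follow $\pi$. Equation \ref{eq:moment} and the tower property give $\E\,\phi(s_{r+1})=\T^r\Z^{(a)}\phi(s)$ for $r\ge0$. Hence
\[
Q^\pi(s,a)=R(s)+\gamma\,\alpha^\top\sum_{r=0}^\infty\gamma^r\T^r\Z^{(a)}\phi(s).
\]
Sums and expectations commute because $\phi$ is bounded, $\|\alpha\|_1<\infty$ and $\gamma\|\T\|<1$. Subtracting this formula from the one for $a_1$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:estimate}}

For $i,j\le k$, the entry $\Zh^{(a)}_{ij}$ is an average of $n$ independent variables in $[-2,2]$. By Equation \ref{eq:moment}, their mean is $\int_S[\Z^{(a)}\phi(s)]_i\,\phi_j(s)\,ds=\Z^{(a)}_{ij}$. Hoeffding's inequality \cite{hoeffding} states that such an average is farther than $t$ from its mean with probability at most $2e^{-nt^2/8}$. For $t=\eps/k$ this is at most $\delta/(k^2|A|)$. So, with probability at least $1-\delta$, all $k^2|A|$ entries have error at most $\eps/k$, and then $\|\Zh^{(a)}-\Z^{(a)}\|\le k(\eps/k)+\|\Ztail\|\le2\eps$ for every $a$. \qed

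\subsection{Proof of Theorem \ref{thm:main}}

Work on the event of Lemma \ref{lem:estimate}. Let $a\ne a_1$ be arbitrary and omit the superscript $(a)$. Separability and Equation \ref{eq:F} give
\[
g\le\beta\le\|\F\|\le2\Delta/\lambda.
\]
Hence $2\gamma\eps=\gamma g\lambda^2/8\le\lambda/4$ and $\gamma\|\Th\|\le\gamma\Delta+2\gamma\eps\le1-\frac34\lambda$, so the series for $\Fh$ converges. Subtracting $\F=\T-\Z+\gamma\T\F$ from $\Fh=\Th-\Zh+\gamma\Th\Fh$ yields
\begin{equation}\label{eq:difference}
(I-\gamma\Th)(\Fh-\F)=(\Th-\T)(I+\gamma\F)-(\Zh-\Z).
\end{equation}
Taking norms and using $\lambda+\gamma\Delta=1$, we obtain
\[
\tfrac34\lambda\,\|\Fh-\F\|\le2\eps\,(2+\gamma\|\F\|)\le\frac{4\eps}{\lambda}=\frac{g\lambda}{4},
\qquad\text{so}\qquad\|\Fh-\F\|\le\frac g3.
\]

It follows that $\bar\alpha^\top\Fh\phi(\bar s)\ge\beta-g/3>0$ for all $\bar s\in\bar S$, so $\bar\alpha/(\beta-g/3)$ is feasible in Step 4. A minimizer $\ah$ therefore exists and satisfies $(\beta-g/3)\|\ah\|_1\le1$. It is nonzero because it is feasible.

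Given $s\in S$, choose $\bar s\in\bar S$ with $|s-\bar s|\le c$. By (i) and the mean value theorem in each coordinate, $\|\F\phi(s)-\Fh\phi(\bar s)\|\le c\rho+g/3$. Thus
\[
\ah^\top\F\phi(s)
\ \ge\ 1-\Big(c\rho+\frac g3\Big)\|\ah\|_1
\ \ge\ \Big(\beta-c\rho-\frac{2g}3\Big)\|\ah\|_1
\ =\ \frac g3\|\ah\|_1 .
\]
Lemma \ref{lem:gap} completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:original}}

Let $\eps_0=\frac g8(\frac12-\gamma\Delta)^2$. The hypotheses give $\|\Ztail\|\le\eps_0$ and $n\ge\frac{8k^2}{\eps_0^2}\log\frac{2k^2|A|}{\delta}$. Since $0<\frac12-\gamma\Delta\le\lambda/2$, we have $\eps_0\le\eps$, so Theorem \ref{thm:main} applies. The size of the program was computed after Algorithm \ref{alg:irl}. \qed

\section{The bound on the basis functions}\label{app:bounded}

This appendix is not used in the proofs. It shows that the convention $\|\phi(s)\|\le1$ of \cite{dbh} cannot simply be dropped from Corollary \ref{cor:original}.

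Fix $t\in(0,1)$ and a smooth even function $h$, supported in $[-t,t]$, with $h(0)=1$ and $\int_Sh(1-h)=0$. To construct one, take nonzero smooth even functions $b_1,b_2$ with values in $[0,1]$, disjoint supports in $[-t,t]$, and $b_1(0)=1$. For $h=b_1+\tau b_2$, the integral is positive at $\tau=0$ and negative for large $\tau$, so it vanishes for some $\tau$. The functions
\[
\phi_1=\frac{h}{\|h\|_{L^2}},\qquad
\phi_2=\frac{1-h}{\|1-h\|_{L^2}},\qquad
\phi_3(s)=\sin\pi s
\]
are orthonormal. Extend them to a smooth orthonormal basis by applying Gram--Schmidt to the monomials. The vector $m=(\|h\|_{L^2},\|1-h\|_{L^2},0,\dots)^\top$ satisfies $m^\top\phi\equiv1$ and $m_1^2+m_2^2=2$.

Take two actions with $P_{a_1}(s'|s)=\frac12(1+\sin\pi s')$ and $P_{a_2}(s'|s)=\frac12$. With $e_3$ the third coordinate vector,
\[
\T=\tfrac12(m+e_3)m^\top,\qquad
\Z^{(a_2)}=\tfrac12mm^\top,\qquad
\F^{(a_2)}=\tfrac12e_3m^\top,\qquad
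\F^{(a_2)}\phi\equiv\tfrac12e_3.
\]
Separability and conditions (i)--(iii) of Corollary \ref{cor:original} hold with $\beta=\rho=\frac12$, $c=\frac23$, $\gamma=\frac14$, $\Delta=\sqrt2$ and $k=3$. In particular, the required $n$ does not depend on $t$.

Use the grid $\bar S=\{-\frac23,0,\frac23\}$. With probability at least $1-2nt$, no sampled starting state lies in $[-t,t]$, and then both estimated matrices have zero first column. Since $\phi_2(0)=\phi_3(0)=0$, both map $\phi(0)$ to zero. If Step 2 converges, the constraint at $\bar s=0$ therefore reads $0\ge1$. The algorithm thus fails with probability tending to one as $t\to0$.

\end{document}
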